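# Hard-Label Submodular Maximization: The Optimal Guarantee for Every Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study monotone submodular maximization when the black box does not return the function value, but only a label saying which of finitely many fixed thresholds the value has reached. For every set of thresholds, we determine the best guarantee achievable with polynomially many queries. It is the value at time one of the backward Euler scheme for the continuous greedy equation $g'=OPT-g$, with nodes at the thresholds. A single threshold $\tau<OPT$ gives $\min\{\tau,OPT-\tau\}$, and $m$ optimally placed thresholds give the ratio $1-(1+1/m)^{-m}$. For a continuous DR-submodular function over a convex body, a deterministic and projection-free algorithm comes within $\epsilon\,OPT$ of this guarantee with $\tilde O(d^2/\epsilon^2)$ labels, without Lipschitz or smoothness assumptions. We then attain the same guarantee for set functions over any matroid with $d^{\mathrm{poly}(1/\epsilon)}$ labels. Finally, we prove that exceeding the guarantee takes exponentially many queries, and that in the discrete setting even approaching it can take $d^{\Omega(1/\epsilon)}$.

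## 1 Introduction

Black-box optimization asks what can be achieved when the objective is visible only through its evaluations. For monotone submodular objectives, Chen, Zhang, Hassani and Karbasi [9] showed that polynomially many evaluations suffice to reach $(1-1/e)OPT-\epsilon$, both over a convex body and over a matroid. Their method estimates a gradient from the difference of two nearby values. It requires these values to be exact or unbiased.

Many black boxes report a grade instead. We model such a box by thresholds $0<\tau_1<\dots<\tau_m$ that the algorithm cannot move. A query at $x$ returns the number of thresholds that are at most $F(x)$. Two nearby points now usually receive the same answer, and repeating a query does not help. We ask *how much of the $1-1/e$ guarantee survives, and how this depends on the thresholds.*

**Motivation:** One application proposed in [9] is an attack on a submodular recommender whose provider withholds gradients. Such a provider can withhold scores as well, which leads to the label-only model of adversarial machine learning [4, 15]. Star ratings, pass/fail tests and rounded measurements have the same form.

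One could treat rounding as an arbitrary bounded error, but that model is very pessimistic. An adversarial relative error of $d^{-1/2+\beta}$, for any fixed $\beta>0$, already rules out every constant approximation with polynomially many queries [14] (see also [12]). Rounding never reverses the order of two values, and it turns out to be far less harmful. For example, the binary exponent of the value determines it only up to a factor of two, yet it suffices for a $0.43$-approximation over any matroid.

**Our contributions:** Let $V=OPT$, $\Theta=\{\tau_1,\dots,\tau_m\}$ and $\tau_0=0$. Let $g$ be the piecewise linear function that starts at $g(0)=0$ and climbs from $\tau_{j-1}$ to $\tau_j$ with slope $V-\tau_j$. It stays constant once no threshold below $V$ remains. We show that
$$R_\Theta(V)\triangleq g(1)$$
is the optimal guarantee.

- In the continuous setting, Look-Ahead Continuous Greedy (LCG) reaches $R_\Theta(V)-\epsilon V$ with $\tilde O(d^2/\epsilon^2)$ labels. It knows neither $V$ nor the thresholds. For smooth objectives, the dependence on $d$ is nearly linear.
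- In the discrete setting, Discrete Label Greedy (DLG) reaches $R_\Theta(V)-\epsilon V$ over any matroid with $d^{\mathrm{poly}(1/\epsilon)}$ labels. It uses the threshold values, but not $V$.
- In both settings, and for every $\Theta$ and $V$, exceeding $R_\Theta(V)+\epsilon V$ takes exponentially many labels. In the discrete setting, the exponent of $d$ must also grow as $\epsilon\to0$.

Table 1 lists these results. None of the query bounds depends on $m$.

*Table 1: Number of label queries, where $D=\max_{v\in\mathcal K}\|v\|$ and $\mathcal K$ is the constraint set.*

| Function | Additional assumptions | Value | Label queries |
|---|---|---|---|
| continuous DR-submodular | monotone | $R_\Theta(V)-\epsilon V$ | $\tilde O(d^2/\epsilon^2)$ [Theorem 1] |
| continuous DR-submodular | monotone, $L$-smooth | $R_\Theta(V)-\epsilon V$ | $\tilde O(d+dLD^2/(\epsilon V))$ [Theorem 1] |
| discrete submodular | monotone | $R_\Theta(V)-\epsilon V$ | $d^{\mathrm{poly}(1/\epsilon)}$ [Theorem 2] |
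| either | monotone | above $R_\Theta(V)+\epsilon V$ | $e^{\Omega(\epsilon^3d)}$ [Theorem 3] |
| discrete submodular | monotone, $\Theta=\{V/2\}$ | $R_\Theta(V)-\epsilon V$ | $d^{\Omega(1/\epsilon)}$ [Theorem 4] |

**Novelty of our work:** Labels give no local information between two thresholds. LCG therefore moves up from its iterate to the next visible level set and measures a direction there. By diminishing returns, a direction that is good there is at least as good at the iterate. Our lower bound shows that no other use of the labels gives a better worst-case guarantee.

For set functions, the reduction through the multilinear extension used in [9] is unavailable, since the average label of a random set does not determine the label of its average value. Theorem 4 shows that the two settings really differ. We instead build a multiscale covering procedure that uses only yes/no answers. When it fails, it yields prices that take the place of marginal values.

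### 1.1 Further Related Work

Continuous greedy attains $1-1/e$ for matroids [7] and for DR-submodular functions [3], and this ratio is optimal for value queries [20]. Pedramfar et al. [21] extend the results of [9] to queries confined to the feasible set. We follow [9] and allow queries anywhere in the domain.

The closest feedback model is the comparison oracle. It has been studied for learning submodular functions [2], for linear combinatorial optimization [11], for gradient estimation [23], and recently for submodular maximization over a matroid [22]. A comparison can be made at any level of the objective. Labels cannot compare two points lying between the same thresholds, and this changes the achievable ratio.

Recovering a normal vector from a decision boundary is a known device in attacks on classifiers [10, 18]. Our coordinate searches resemble those of Lowd and Meek [18] for linear classifiers. The constant $1-(1+1/m)^{-m}$ appears in the work of Liu and Vondrák [17] on a value-oracle algorithm that thresholds *marginal* gains $m$ times, and in the local search of Buchbinder and Feldman [5]. The tight example in [17] concerns that particular algorithm. Our hard instances have a similar shape, and combine it with the hidden-set method of [20] to cover all algorithms.

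We also use Poisson clocks [6], enumeration of valuable elements [16], and the relaxation method for linear inequalities [1, 19]. We are not aware of earlier work on the optimal guarantee under fixed thresholds.

## 2 Preliminaries

**Submodular Functions.** For $f:2^\Omega\to\mathbb R_+$ with $|\Omega|=d\ge2$, write $f(Z\mid A)=f(A\cup Z)-f(A)$. The function is monotone submodular if $f(Z\mid A)$ is nonnegative and nonincreasing in $A$. For a vector $w$, write $w(Z)=\sum_{i\in Z}w_i$.

A continuous function $F:\mathcal D=\prod_{i=1}^d[0,a_i]\to\mathbb R_+$ is monotone DR-submodular if
$$F(x+z)-F(x)\ge F(y+z)-F(y)\ge0\qquad\text{for } x\le y,\ z\ge0,$$
whenever these points lie in $\mathcal D$. We do not assume differentiability. We extend $F$ to $\mathbb R_+^d$ by $F(x\wedge a)$, which preserves the inequality above.

Such a function is concave along nonnegative directions. Let $\nabla F$ denote its vector of right partial derivatives. This vector is nonnegative and nonincreasing in $x$. Adding one coordinate at a time gives, for $z\ge0$,
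$$\langle\nabla F(x+z),z\rangle\le F(x+z)-F(x)\le\sum_i\big[F(x+z_ie_i)-F(x)\big]\le\langle\nabla F(x),z\rangle.\tag{1}$$

**Labels.** A query returns $\ell(x)=|\{\tau\in\Theta:\tau\le F(x)\}|$, and likewise for sets. We assume $V>0$ throughout. Define
$$\operatorname{next}(r)=\min\{\tau\in\Theta:\tau>r\},\qquad s(r)=\max\{V-\operatorname{next}(r),0\},$$
where $\min\emptyset=\infty$. The speed $s$ is nonincreasing. The *profile* $g$ from Section 1 has right derivative $s(g(t))$, so it is concave and $V$-Lipschitz. Lemma 1 shows that the profile is stable under small errors.

**Lemma 1** (Proof in Appendix A). *Let $\alpha:[0,t]\to\mathbb R_+$ be Lipschitz, let $\mathrm{err}\ge0$ be integrable, and let $\zeta,\zeta'\ge0$.*

*(i) If $\alpha'\ge s(\alpha+\zeta)-\mathrm{err}$ almost everywhere, then $\alpha(t)\ge g(t)-\zeta-\int_0^t\mathrm{err}$.*

*(ii) If $\alpha(0)=0$ and $\alpha'\le s(\alpha)+\mathrm{err}$ almost everywhere, then $\alpha(t)\le g(t)+\int_0^t\mathrm{err}$.*

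*(iii) If $\Theta'\subseteq\Theta$ meets $[\tau-\zeta,\tau]$ for every $\tau\in\Theta\cap(\zeta,V-\zeta')$, then $R_{\Theta'}(V)\ge R_\Theta(V)-\zeta-\zeta'$.*

The guarantee is easy to evaluate for common quantizers.

**Lemma 2** (Proof in Appendix A).

*(a) If $\Theta=\{\tau\}$ with $\tau<V$, then $R_\Theta(V)=\min\{\tau,V-\tau\}$.*

*(b) The maximum of $R_\Theta(V)$ over all sets of $m$ thresholds is $(1-(1+1/m)^{-m})V$.*

*(c) If $\operatorname{next}(r)\le cr+h$ for all $r\in[0,V)$, where $c\ge1$, then $R_\Theta(V)\ge\frac{1-e^{-c}}{c}(V-h)$.*

By (c), rounding to multiples of $h<V$ leaves at least $(1-1/e)(V-h)$. The thresholds $h,2h,4h,\dots$, continued past $V$, leave at least $0.43(V-h)$.

## 3 DR-Submodular Maximization

We first consider $\max_{x\in\mathcal K}F(x)$, where $\mathcal K\subseteq\mathcal D$ is convex and compact and is accessed through linear optimization. Let $u_i=\max_{v\in\mathcal K}v_i$, and delete the coordinates with $u_i=0$. Let $p\in\mathcal K$ be the average of $d$ points attaining these maxima, so that $p\ge u/d$.

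At an iterate $x$, we search along the ray in direction $u$ for a point $y\ge x$ just below the next threshold $\tau$. We then measure how far each coordinate of $y$ must be raised to cross $\tau$. Every coordinate has to close the same gap $\tau-F(y)$. The reciprocals of these distances are therefore approximately proportional to slopes of $F$, and the unknown gap cancels in the linear optimization step.

We take $y$ one grid step back from the last point below $\tau$. This keeps all the distances away from zero, so binary search finds them to high relative accuracy. Algorithm 1 gives the details.

---
**Algorithm 1** Look-Ahead Continuous Greedy

**Input:** constraint set $\mathcal K$, accuracy $\epsilon\in(0,1)$, iteration number $T$.

1. Set $M\gets\lceil4d^2/\epsilon^2\rceil$, $\delta\gets1/M$ and $x_0\gets\epsilon p$.
2. For $t=0,\dots,T-1$:
   - (a) Write $y_j=x_t+j\delta u$. If $\ell(y_M)=\ell(y_1)$, set $w\gets0$ and go to (d).
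   - (b) By binary search, find $j\ge1$ with $\ell(y_1)=\ell(y_j)<\ell(y_{j+1})$. Set $y\gets y_{j-1}$.
   - (c) For each $i$, find by binary search the least $h_i\in\delta^2\mathbb Z\cap[0,1]$ with $\ell(y+h_iu_ie_i)>\ell(y_1)$. Set $w_i\gets1/(h_iu_i)$, or $w_i\gets0$ if there is no such $h_i$.
   - (d) Choose $v_t\in\arg\max_{v\in\mathcal K}\langle w,v\rangle$ and set $x_{t+1}\gets x_t+\frac{1-\epsilon}{T}v_t$.
3. Output $x_T$.
---

> **Theorem 1** (Proof in Appendix B). *For every monotone continuous DR-submodular $F$ and every $\Theta$, Algorithm 1 makes $O(dT\log(d/\epsilon))$ label queries and returns $x_T\in\mathcal K$ with*
> $$F(x_T)\ge R_\Theta(V)-2\epsilon V-\frac{dV}{\epsilon T}.$$
> *If $F$ is $L$-smooth on $\mathcal D$, the last term can be replaced by $LD^2/(2T)$.*

**Remark 1.** The choice $T=\lceil d/\epsilon^2\rceil$ gives error at most $3\epsilon V$ with $O(d^2\epsilon^{-2}\log(d/\epsilon))$ queries. In the smooth case, any $T\ge LD^2/(\epsilon V)$ gives the same error.

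**Remark 2.** Suppose each answer is independently correct with probability at least $2/3$. Majority votes then recover the guarantee with high probability, at the cost of a logarithmic factor in the number of queries.

## 4 Discrete Submodular Maximization

We now consider $\max_{S\in\mathcal I}f(S)$ for a matroid $(\Omega,\mathcal I)$, given only labels of sets. We delete all loops, so that $V\le f(\Omega)\le dV$.

Elements are indivisible, and their marginal values may lie on many different scales. Step (c) of Algorithm 1 therefore has no direct analogue. Fix a threshold $\tau$. The *gap* of a set $A$ is $\gamma(A)=\max\{\tau-f(A),0\}$, and a *completion* of $A$ is a set $J$ with $f(A\cup J)\ge\tau$. Labels identify completions but do not measure gaps. Our main tool either finds a cheap completion or bounds marginal values in units of the unknown gap.

**Lemma 3** (Proof in Appendix C). *Let $q$ be a power of two. There is a deterministic procedure $\mathsf{Cover}(A,w)$ that takes a set $A$ and costs $w\in\mathbb R_+^\Omega$ and makes $d^{O(q)}$ label queries. It either returns a completion $J$ of $A$ with $w(J)\le1+5/q$, or fails. If it fails, then $\gamma(A)>0$ and*
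$$f(Z\mid A)\le6\gamma(A)+\big(\gamma(A)+2q\eta\big)\,w(Z)\tag{2}$$
*for every $\eta\ge0$ and every $Z$ whose elements satisfy $f(i\mid A)\le\eta$.*

It is important that the constant $6$ does not grow with the number of cost scales. A factor $\log d$ in its place would make our final algorithm quasi-polynomial.

Let $1/\epsilon\ge10$ be an integer, let $q\in[12/\epsilon,24/\epsilon)$ be a power of two, and set
$$\nu=\epsilon^3/100,\qquad N=\nu^{-5},\qquad k_0=8N(2q+1)/\epsilon^2.$$

**Prices.** Given $\tau$, a direction $v\in\mathbb R_+^\Omega$ and a set $C$, we look for costs that make $\mathsf{Cover}$ fail within the set
$$W_v=\{w\in[0,2]^\Omega:\langle w,v\rangle\le N\}.$$
Start from $w=0$ and call $\mathsf{Cover}(C,w)$ up to $4d^2q^2+1$ times. Whenever it returns a set $J$, replace $w$ by the Euclidean projection of $w+\mathbf 1_J/(dq)$ onto $W_v$. If some call fails, we stop and say that $C$ is *$(\tau,v)$-priced*, with the current $w$ as its prices.

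For a priced set $S$, the procedure $\mathsf{Separate}(S,\tau,v)$ starts from $C=S$ and scans $\Omega\setminus S$ once. It adds an element to $C$ whenever the enlarged set is priced. It returns the prices of the final set. We will show that these prices separate an optimal solution from any direction $v$ along which $f$ grows too slowly.

**Plans.** One query at $\Omega$ identifies the largest threshold $\bar\tau\le f(\Omega)$. If there is none, then $R_\Theta(V)=0$ and we output $\emptyset$. Otherwise, among the thresholds up to $\bar\tau$, keep the smallest one in each interval $[i\epsilon\bar\tau/d,(i+1)\epsilon\bar\tau/d)$. This leaves a set $\Theta_1$ of at most $d/\epsilon+1$ thresholds. A *plan* consists of

- an independent set $H$ with $|H|\le k_0$;
- targets $\theta_1<\dots<\theta_n$ in $\Theta_1$, where $0\le n\le1/\epsilon$ and $\theta_0=0$;
- durations $t_1,\dots,t_n\in\epsilon^2\mathbb Z\cap[\epsilon^2,2/\epsilon]$.

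Consider the function that starts at $0$, moves linearly from $\theta_{j-1}$ to $\theta_j$ in time $t_j$ for $j=1,\dots,n$, and then stays constant. Its value at time one is the *score* of the plan.

Let $\mathcal K_H\subseteq[0,1]^\Omega$ be the polytope of the matroid contracted by $H$, with zeros in the coordinates of $H$. For independent standard exponential variables $\xi_i$, define the random set
$$S(x)=H\cup\{i:\xi_i\le x_i\}.$$
Algorithm 2 tries to carry out every plan, one target at a time. It finishes with randomized pipage or swap rounding [7, 8]. Given a point $y$ of the matroid polytope, this rounding makes no query to $f$ and returns an independent set whose expected value is at least the multilinear extension of $f$ at $y$.

---
**Algorithm 2** Discrete Label Greedy

**Input:** matroid $\mathcal I$, thresholds $\Theta$, accuracy $\epsilon$.

1. For each plan, set $x_0\gets0$ and run stages $j=1,\dots,n$. In stage $j$, let $B_j(v)$ be the event that $S(x_{j-1}+t_jv)$ is $(\theta_j,v)$-priced and, if $j>1$, that $S(x_{j-1})$ is not $(\theta_{j-1},v_{j-1})$-priced. Both sets use the same $\xi$. Set $v\gets0$ and repeat the following at most $8d^2/\epsilon^2$ times:
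   - (a) Estimate $\Pr[B_j(v)]$ to within $\epsilon^2/8$ from fresh samples.
   - (b) If the estimate is at most $3\epsilon^2/8$, accept $v$: set $v_j\gets v$ and $x_j\gets x_{j-1}+t_jv$, and end the stage.
   - (c) Draw a fresh $\xi$. If $B_j(v)$ occurs, set $w\gets\mathsf{Separate}(S(x_{j-1}+t_jv),\theta_j,v)$ and replace $v$ by the projection of $v+w/(4d)$ onto $\mathcal K_H$.

   Discard the plan if some stage accepts no direction.
2. Take a surviving plan of highest score. Follow $v_1$ for time $t_1$, then $v_2$ for time $t_2$, and so on. Let $x$ be the point reached at time $\min\{1,\sum_jt_j\}$.
3. Output $X=\mathrm{round}(\mathbf 1_H+x)$.
---

We use enough samples in step (a) that all estimates are accurate with probability at least $1-\epsilon/2$. Plans with $n=0$ always survive.

> **Theorem 2** (Proof in Appendix D). *For every monotone submodular $f\ge0$, every matroid and every $\Theta$, Algorithm 2 makes $d^{\mathrm{poly}(1/\epsilon)}$ label queries and returns $X\in\mathcal I$ with*
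> $$\mathbb E[f(X)]\ge R_\Theta(V)-8\epsilon V.$$

**Remark 3.** Replacing $\epsilon$ by $\epsilon/8$ gives the entry in Table 1. The exponent is dominated by $k_0=O(\epsilon^{-18})$. The purpose of the algorithm is to identify the optimal guarantee, and it is not practical as stated.

## 5 Lower Bounds

The following bounds hold for randomized algorithms that know $\Theta$ and $V$ and have unlimited computation. The hard functions hide an optimal set. They depend on this set between thresholds, but their level sets *at* the thresholds are symmetric wherever an algorithm is likely to look.

> **Theorem 3** (Proof in Appendix E). *Fix $\Theta$, $V>0$ and $\epsilon\in(0,1/2)$. For all large $d$, there are an integer $k$ and a distribution over monotone DR-submodular functions on $[0,1]^d$, each with maximum $V$ over $\{x:\|x\|_1\le k\}$, on which expected value above $R_\Theta(V)+\epsilon V$ requires $e^{\Omega(\epsilon^3d)}$ label queries. The same holds for monotone submodular set functions under the constraint $|S|\le k$.*

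These functions are Lipschitz but need not be differentiable. They belong to the class covered by the first bound of Theorem 1.

> **Theorem 4** (Proof in Appendix E). *Let $\Theta=\{V/2\}$, so that $R_\Theta(V)=V/2$, and fix $0<\epsilon\le1/100$. An algorithm that attains expected value $(1/2-\epsilon)V$ on all monotone submodular set functions with optimum $V$ under a cardinality constraint needs $\Omega_\epsilon(d^{1/(40\epsilon)})$ label queries.*

**Remark 4.** By Theorems 1 and 4, the two settings have the same optimal guarantee, but only the continuous setting admits a query bound polynomial in both $d$ and $1/\epsilon$. With value queries, both settings admit such a bound [9].

## 6 Conclusion

We determined the optimal guarantee for monotone submodular maximization under every fixed quantizer, over convex bodies and over matroids. Quantization changes the rate of continuous greedy from $OPT-F$ to $OPT-\operatorname{next}(F)$, and subexponentially many queries cannot recover the difference. We leave open the optimal dependence on $d$ for nonsmooth continuous objectives, and whether $d^{O(1/\epsilon)}$ labels suffice for matroids.

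## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* For (i), let $t_0\le t$ be the last time at which $\alpha+\zeta\ge g$. It exists because $g(0)=0$. On $(t_0,t]$ we have $\alpha+\zeta<g$, and hence $\alpha'\ge s(g)-\mathrm{err}=g'-\mathrm{err}$ almost everywhere. Integrating from $t_0$ proves the claim. Part (ii) follows in the same way from the last time at which $\alpha\le g$.

For (iii), let $\tilde s$ be the speed of $\Theta'$. Fix $r\ge0$ and let $\tau=\operatorname{next}(r+\zeta)$. If $\tau\ge V-\zeta'$, then $s(r+\zeta)\le\zeta'$. Otherwise $\Theta'$ meets $[\tau-\zeta,\tau]\subseteq(r,\tau]$, so $\tilde s(r)\ge V-\tau$. In both cases $\tilde s(r)\ge s(r+\zeta)-\zeta'$. Now apply (i) to the profile of $\Theta'$. ∎

*Proof of Lemma 2.* In (a), the profile is $g(t)=\min\{\tau,(V-\tau)t\}$.

For (b), let $t_j$ be the time within $[0,1]$ that $g$ spends climbing toward $\tau_j$. During this time $V-g$ drops by $t_j(V-\tau_j)$ and ends at a value of at least $V-\tau_j$. So it shrinks by a factor of at most $1+t_j$. Since $\sum_jt_j\le1$, the AM–GM inequality gives
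$$V-g(1)\ge V\prod_j(1+t_j)^{-1}\ge V(1+1/m)^{-m}.$$
Equality holds for $\tau_j=V(1-(1+1/m)^{-j})$.

For (c), integrate $g'\ge V-h-cg$ over $[0,1]$. ∎

## B Proof of Theorem 1

The output is a convex combination of $p,v_0,\dots,v_{T-1}$, so it lies in $\mathcal K$. Each iteration performs at most $d+1$ binary searches over $O(M^2)$ points, which gives the query bound.

Since $x_0\ge\epsilon u/d$ and $F(x_0)\le F(p)\le V$, the first inequality in (1) gives
$$\langle\nabla F(x),u\rangle\le\frac d\epsilon\langle\nabla F(x_0),x_0\rangle\le\frac{dV}\epsilon\qquad\text{for all }x\ge x_0.\tag{3}$$
Set $\zeta=\delta dV/\epsilon\le\epsilon V/(4d)$. By (1) and (3), the values at consecutive grid points $y_j,y_{j+1}$ differ by at most $\zeta$. We claim that
$$\langle\nabla F(x_t),v_t\rangle\ge s\big(F(x_t)+\zeta\big)-\tfrac34\epsilon V.\tag{4}$$

Let $\tau=\operatorname{next}(F(y_1))$, and note that $\tau\le\operatorname{next}(F(x_t)+\zeta)$. If $\tau\ge V$, the speed in (4) is zero and the claim is trivial. So assume $\tau<V$. Since $F(y_M)\ge F(u)\ge V$, steps (b) and (c) are executed. We have $F(y_j)<\tau\le F(y_{j+1})$, so the gap $\gamma=\tau-F(y)$ lies in $(0,2\zeta]$.

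Suppose $h_i$ exists. Raising coordinate $i$ of $y$ by $h_iu_i$ gains at least $\gamma$. Concavity and $x_t\le y$ then give
$$\partial_iF(x_t)\ge\partial_iF(y)\ge\gamma w_i.\tag{5}$$
Since $y+\delta u_ie_i\le y_j$, we have $h_i>\delta$, and thus $h_i-\delta^2\ge(1-\delta)h_i$. By the minimality of $h_i$, raising the coordinate by $(1-\delta)h_iu_i$ gains less than $\gamma$. Monotonicity and concavity imply
$$F(y+ze_i)-F(y)\le\gamma+\frac{\gamma w_iz}{1-\delta}\qquad\text{for }0\le z\le u_i.\tag{6}$$
If $h_i$ does not exist, then $w_i=0$ and $F(y+u_ie_i)<\tau$, so (5) and (6) still hold.

Let $x^*$ be an optimal point. By (1) and (6),
$$V-\tau\le F(y+x^*)-F(y)\le d\gamma+\frac{\gamma\langle w,x^*\rangle}{1-\delta}.$$
Using (5) and the choice of $v_t$, we obtain
$$\langle\nabla F(x_t),v_t\rangle\ge\gamma\langle w,v_t\rangle\ge\gamma\langle w,x^*\rangle\ge V-\tau-\delta V-d\gamma.$$
Since $\delta\le\epsilon/4$ and $d\gamma\le\epsilon V/2$, this proves (4).

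Let $h=(1-\epsilon)/T$, and define the discretization loss
$$\lambda_t=h\langle\nabla F(x_t),v_t\rangle-\big(F(x_{t+1})-F(x_t)\big)\ge0.$$
Let $\alpha$ be the linear interpolation of $\alpha(ht)=F(x_t)$. As $\alpha$ is nondecreasing, (4) gives $\alpha'\ge s(\alpha+\zeta)-\frac34\epsilon V-\lambda_t/h$ during step $t$. Lemma 1(i) yields
$$F(x_T)\ge g(1-\epsilon)-\epsilon V-\sum_t\lambda_t\ge R_\Theta(V)-2\epsilon V-\sum_t\lambda_t.$$
Finally, the gradients decrease along the trajectory and $v_t\le u$. By (1) and (3),
$$\sum_t\lambda_t\le h\sum_t\langle\nabla F(x_t)-\nabla F(x_{t+1}),u\rangle\le\frac{dV}{\epsilon T}.$$

Now suppose $F$ is $L$-smooth on $\mathcal D$. All iterates lie in $\mathcal D$, and the ordinary gradient there dominates the right derivatives of the extension. Hence $\lambda_t\le Lh^2D^2/2$, and $\sum_t\lambda_t\le LD^2/(2T)$. ∎

## C Proof of Lemma 3

Fix $\tau$ and $w$. A *$(b,\kappa,\beta)$-solver for $E\subseteq\Omega$* is a deterministic procedure with the following behavior on any input set $A$. It returns a completion $J\subseteq E$ with $w(J)\le b$, or it fails. It may fail only if $\gamma(A)>0$ and
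$$f(Z\mid A)\le\gamma(A)\big(\kappa+w(Z)/\beta\big)\qquad\text{for all }Z\subseteq E.$$
We build solvers by three rules.

**Enumeration.** *If all costs in $E$ lie in $(c/2,c]$, there is a $((q+1)c,\,1,\,qc)$-solver with $d^{O(q)}$ queries.*

Try every $J\subseteq E$ of cost at most $(q+1)c$. Each such set has fewer than $2q+2$ elements. If none is a completion, each has marginal value below $\gamma(A)$. Any $Z\subseteq E$ splits into at most $1+w(Z)/(qc)$ such sets, by closing a part as soon as its cost reaches $qc$. Submodularity gives the bound.

**Union.** *Solvers with parameters $(b_i,\kappa_i,\beta)$ for disjoint sets give a $(\max_ib_i,\sum_i\kappa_i,\beta)$-solver for their union.*

Run all of them. If all fail, add their inequalities.

**Amplification.** *Suppose all costs in $E$ are at most $c$, and let $n\ge1$ be an integer. A $(b,\kappa,\beta)$-solver for $E$ gives an $(n(b+c),\,1+\kappa/n,\,n\beta)$-solver for $E$, using $O(n\log d)$ calls and two further queries.*

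If $f(A\cup E)<\tau$, we fail. This is allowed, because then $f(Z\mid A)<\gamma(A)$ for all $Z\subseteq E$. Otherwise set $A_0=A$ and do the following for $i=0,\dots,n-1$.

If the given solver succeeds on $A_i$, return its output together with $A_i\setminus A$. If it fails, add the elements of $E$ to $A_i$ in a fixed order. The solver fails at the start of this chain and succeeds at its end. Bisection therefore finds a set $C_i\supseteq A_i$ and an element $e\in E$ such that the solver fails on $C_i$ and returns some $J$ on $C_i\cup\{e\}$. This does not require success to be monotone along the chain.

Set $A_{i+1}=A_i\cup J\cup\{e\}$. The added set costs at most $b+c$ and completes $C_i$. By submodularity,
$$f(A_{i+1})-f(A_i)\ge\gamma(C_i).$$

After $n$ rounds, return $A_n\setminus A$ if it is a completion, and fail otherwise. In the latter case $\sum_i\gamma(C_i)<\gamma(A)$, so $\gamma(C_i)\le\gamma(A)/n$ for some $i$. Since $f(C_i)<\tau$, every $Z\subseteq E$ satisfies
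$$f(Z\mid A)\le f(C_i)-f(A)+f(Z\mid C_i)\le\gamma(A)+\frac{\gamma(A)}n\Big(\kappa+\frac{w(Z)}\beta\Big),$$
as required.

**Combining the scales.** For $j\ge1$, let $c_j=2^{-j}/q$, and let class $j$ consist of the elements with cost in $(c_j/2,c_j]$. Put $E_r=\{i:w_i\le c_{2^r}\}$. Let $r^*$ be the least $r\ge0$ with $d4^r\le2^{2^r}$, so that $r^*=\log_2\log_2d+O(1)$.

By downward induction on $r\le r^*$, we construct a $(b_r,\,6\cdot2^r,\,4^{-r})$-solver for $E_r$, where
$$b_r=4^{-r}\Big(1+\frac1q\Big(2+\sum_{i>r}4^i2^{-2^i}\Big)\Big).$$
For $r=r^*$, we have $w(E_r)\le4^{-r}$. It suffices to test whether $E_r$ is a completion.

For $r<r^*$, the set $E_r$ is the disjoint union of $E_{r+1}$ and the $2^r$ classes $j\in[2^r,2^{r+1})$.

- For each such class, amplify its enumeration solver with $n=2^{j-2r}$. This is an integer because $j\ge2^r\ge2r$. The result is a $(4^{-r}(1+2/q),\,2,\,4^{-r})$-solver.
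- Amplify the solver for $E_{r+1}$ with $n=4$. Since $4(b_{r+1}+c_{2^{r+1}})=b_r$, the result is a $(b_r,\,1+3\cdot2^r,\,4^{-r})$-solver.

Their union has $\kappa\le1+5\cdot2^r\le6\cdot2^r$, which completes the induction.

Let $\mathsf{Cover}$ be the solver for $E_0$. Since $\sum_{i\ge1}4^i2^{-2^i}<3$, we have $b_0\le1+5/q$. Every element $i\in Z\setminus E_0$ has $w_i>1/(2q)$, and hence $f(i\mid A)\le2q\eta w_i$. Adding these bounds to the solver's inequality for $Z\cap E_0$ gives (2).

Each amplification factor for a class is at most $2^{2^{r^*}}\le(d4^{r^*})^2$, by the minimality of $r^*$. The recursion multiplies the number of calls by $(O(\log d))^{r^*}=d^{o(1)}$. The total number of queries is therefore $d^{O(q)}$. ∎

## D Proof of Theorem 2

We need four lemmas. Fix a set $H$, a threshold $\tau$ and a direction $v\ge0$. Define the truncated growth rate
$$\rho(S)=\sum_iv_i\min\{f(i\mid S),\gamma_0\},\qquad\text{where }\gamma_0=\nu^4\tau.$$
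It is nonincreasing in $S$. In these lemmas, "priced" means $(\tau,v)$-priced.

**Lemma 4.** *If $0<\gamma_1\le\min\{\gamma_0,\gamma(C)\}$ and $(1+\epsilon/2)\rho(C)\le N\gamma_1$, then $C$ is priced.*

*Proof.* Let $w_i^*=(1+6/q)\min\{f(i\mid C)/\gamma_1,1\}$. Since $6/q\le\epsilon/2$, we have $w^*\in W_v$. Every completion $J$ of $C$ satisfies $\sum_{i\in J}f(i\mid C)\ge\gamma_1$, so $w^*(J)\ge1+6/q$.

Thus $\langle\mathbf 1_J,w^*-w\rangle\ge1/q$ whenever $\mathsf{Cover}(C,w)$ returns $J$. Projection does not increase the distance to $w^*$. So each update decreases $\|w-w^*\|^2$ by at least $\frac2{dq^2}-\frac1{dq^2}$. This quantity starts at no more than $4d$, so there are at most $4d^2q^2$ updates. Hence some call fails. ∎

**Lemma 5.** *For $x\ge0$ and $t,\sigma,z>0$, write $S_t=S(x+tv)$ and $S_0=S(x)$. Then*
$$\Pr\big[\rho(S_t)>\sigma\ \text{ and }\ f(S_t)-f(S_0)<\sigma t-z\big]\le\gamma_0\sigma t/z^2.$$

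*Proof.* The sets $(S_r)_{r\ge0}$ form a finite Markov chain in which each missing element $i$ arrives at rate $v_i$. When $i$ arrives in state $S$, award the credit
$$c_i(S)=\min\{f(i\mid S),\gamma_0\}\cdot\min\{1,\sigma/\rho(S)\},$$
where the second factor is $1$ if $\rho(S)=0$. The total credit $Y$ up to time $t$ is at most $f(S_t)-f(S_0)$.

The compensator of $Y$ is $\bar Y=\int_0^t\min\{\rho(S_r),\sigma\}\,dr$. By the variance formula for compensated jumps,
$$\mathbb E(Y-\bar Y)^2=\mathbb E\int_0^t\sum_iv_ic_i(S_r)^2\,dr\le\gamma_0\sigma t.$$
If $\rho(S_t)>\sigma$, then $\rho(S_r)>\sigma$ for all $r\le t$, so $\bar Y=\sigma t$. The event in the lemma therefore implies $\bar Y-Y>z$. Chebyshev's inequality finishes the proof. ∎

The next lemma justifies the acceptance test. It makes no assumption on $H$ or $\tau$, so it applies to every plan.

**Lemma 6.** *If $t\ge\epsilon^2$, then $\Pr[S_t\text{ is not priced and }f(S_t)<(1-\nu)\tau]\le\nu$.*

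*Proof.* On this event $\gamma(S_t)\ge\gamma_0$. Lemma 4 with $\gamma_1=\gamma_0$ then gives
$$\rho(S_t)>N\gamma_0/2=\tau/(2\nu)\ge2\tau/t.$$
Also $f(S_t)-f(S_0)<\tau$. Lemma 5 with $\sigma=2\tau/t$ and $z=\tau$ bounds the probability by $2\nu^4\le\nu$. ∎

Let $O$ be an optimal set and let $\eta=V/k_0$. Starting from the empty set, add elements of $O$ as long as one has marginal value above $\eta$. This gives $H^*\subseteq O$ with $|H^*|\le k_0$. Every $i\in Z\triangleq O\setminus H^*$ satisfies $f(i\mid H^*)\le\eta$, and $\mathbf 1_Z\in\mathcal K_{H^*}$.

**Lemma 7.** *Let $\epsilon V\le\tau\le(1-\epsilon)V$. Suppose $S\supseteq H^*$ is priced and $\rho(S)\le(1-\epsilon)(V-\tau)$. Then $w=\mathsf{Separate}(S,\tau,v)$ satisfies $\langle w,\mathbf 1_Z-v\rangle\ge\epsilon N/4$.*

*Proof.* Let $\Delta=V-\tau$ and $\gamma_1=(1-\epsilon/2)\Delta/N$. Then $\gamma_1\le\nu^5V\le\gamma_0$ and $(1+\epsilon/2)\rho(S)\le N\gamma_1$. By Lemma 4, every superset of $S$ that is not priced has gap less than $\gamma_1$.

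Let $C$ be the final set of $\mathsf{Separate}$. It is priced, so $f(C)<\tau<V$, and it misses some $o\in Z$. This element was rejected when the current set was some $C'$ with $S\subseteq C'\subseteq C$. Therefore
$$\gamma(C)\le\gamma(C')\le\gamma(C'\cup\{o\})+\eta<\gamma_1+\eta.$$
Our parameters satisfy $(2q+1)\eta=\epsilon^2V/(8N)\le\epsilon\Delta/(8N)$. Since $\mathsf{Cover}(C,w)$ fails, (2) gives
$$\Delta\le f(Z\mid C)\le\big(\gamma_1+(2q+1)\eta\big)\big(6+w(Z)\big)\le\Big(1-\frac{3\epsilon}8\Big)\frac\Delta N\big(6+w(Z)\big).$$
Hence $w(Z)\ge(1+3\epsilon/8)N-6\ge(1+\epsilon/4)N$. The claim follows from $\langle w,v\rangle\le N$. ∎

*Proof of Theorem 2.* There are $d^{\mathrm{poly}(1/\epsilon)}$ plans. By Hoeffding's inequality and a union bound, $\mathrm{poly}(1/\epsilon)\log d$ samples per estimate give the required accuracy. Each plan then makes $\mathrm{poly}(d,1/\epsilon)$ calls to $\mathsf{Cover}$, which proves the query bound. We prove the guarantee in three steps.

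*Step 1: every surviving plan nearly achieves its score.* Suppose all estimates are accurate. A surviving plan then has $\Pr[B_j(v_j)]\le\epsilon^2/2$ for all $j$. If $S(x_j)$ is $(\theta_j,v_j)$-priced, then $B_i(v_i)$ occurs at the first index $i\le j$ for which $S(x_i)$ is $(\theta_i,v_i)$-priced. So $S(x_j)$ is priced with probability at most $n\epsilon^2/2\le\epsilon/2$. Let $\Phi(x)=\mathbb Ef(S(x))$. By Lemma 6,
$$\Phi(x_j)\ge(1-\epsilon/2-\nu)(1-\nu)\theta_j\ge(1-\epsilon)\theta_j.$$

The derivative of $\Phi(x+tv)$ in $t$ is $\mathbb E\sum_iv_if(i\mid S(x+tv))$, which is nonincreasing. So $\Phi$ is concave on each segment of the path. The point $x$ in line 2 therefore satisfies $\Phi(x)\ge(1-\epsilon)\cdot\text{score}$.

This point is a convex combination of $0,v_1,\dots,v_n$, so $\mathbf 1_H+x$ lies in the matroid polytope. Since $1-e^{-x_i}\le x_i$, the multilinear extension at $\mathbf 1_H+x$ is at least $\Phi(x)$. Rounding preserves this value in expectation.

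*Step 2: some plan has a high score.* Since $\epsilon\bar\tau/d\le\epsilon V$, Lemma 1(iii) gives $R_{\Theta_1}(V)\ge R_\Theta(V)-\epsilon V$. For $1\le i\le1/\epsilon-2$, take the smallest member of $\Theta_1$ in $[i\epsilon V,(i+1)\epsilon V)$, if there is one. Call the resulting set $\Theta_2=\{\theta_1<\dots<\theta_n\}$, and let $g_2$ be its profile. Another application of Lemma 1(iii) gives $g_2(1)\ge R_\Theta(V)-3\epsilon V$.

Take $H=H^*$, and choose $t_j\in\epsilon^2\mathbb Z$ with
$$\epsilon^2\le t_j-\frac{\theta_j-\theta_{j-1}}{(1-\epsilon)(V-\theta_j)}\le2\epsilon^2.\tag{7}$$
These durations are at most $2/\epsilon$, so they define a plan. By (7), a value that $g_2$ reaches at time $t$ is reached by the plan's piecewise linear function by time $t/(1-\epsilon)+2\epsilon$. Hence the score is at least
$$g_2(1-3\epsilon)\ge R_\Theta(V)-6\epsilon V.$$

*Step 3: this plan is likely to survive.* Condition on the history before stage $j$. Fix $v\in\mathcal K_H$, and put $\tau=\theta_j$, $\sigma=(1-\epsilon)(V-\theta_j)$ and $S=S(x_{j-1}+t_jv)$. Call a sample *bad* if $B_j(v)$ occurs and $\rho(S)>\sigma$.

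By Lemma 6 for stage $j-1$, the probability that $B_j(v)$ occurs and $f(S(x_{j-1}))<(1-\nu)\theta_{j-1}$ is at most $\nu$. For $j=1$ this event is empty. Every other bad sample satisfies
$$f(S)-f(S(x_{j-1}))<\theta_j-\theta_{j-1}+\nu V\le\sigma t_j-\nu V.$$
Here the first inequality holds because a priced set has value below $\theta_j$. The second follows from (7) and $\sigma\epsilon^2\ge2\nu V$. By Lemma 5, such samples have probability at most $\gamma_0\sigma t_j/(\nu V)^2\le2\nu^2/\epsilon\le\nu$. So a sample is bad with probability at most $2\nu$.

Let $w$ be the vector in step (c), with $w=0$ if $B_j(v)$ does not occur. We always have $\langle w,\mathbf 1_Z-v\rangle\ge-N$. If $\Pr[B_j(v)]\ge\epsilon^2/4$, then Lemma 7 gives
$$\mathbb E\langle w,\mathbf 1_Z-v\rangle\ge\frac{\epsilon N}4\Big(\frac{\epsilon^2}4-2\nu\Big)-2\nu N\ge N\Big(\frac{\epsilon^3}{16}-3\nu\Big)\ge1.$$
Since $\|w\|^2\le4d$, such a round decreases $\|v-\mathbf 1_Z\|^2$ by at least $1/(4d)$ in expectation. This quantity starts at no more than $d$.

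Imagine that step (c) is repeated indefinitely, ignoring the tests. The expected number of rounds before $\Pr[B_j(v)]<\epsilon^2/4$ is then at most $4d^2$. By Markov's inequality, such a direction appears within the allowed rounds except with probability $\epsilon^2/2$. An accurate test accepts it, unless the stage has already accepted an earlier direction.

Summing over the stages, with probability at least $1-\epsilon$ all estimates are accurate and the plan of Step 2 survives. Step 1 now gives
$$\mathbb E[f(X)]\ge(1-\epsilon)^2\max\{R_\Theta(V)-6\epsilon V,0\}\ge R_\Theta(V)-8\epsilon V.\qquad∎$$

## E Proof of Theorems 3 and 4

Both proofs use the same construction. Scale so that $V=1$, and fix $\beta\in(0,1/10]$. Define
$$\omega(b)=\begin{cases}e^{-b},&0\le b\le\beta,\\ e^{-\beta}(1+\beta-b),&\beta\le b\le1,\end{cases}\qquad U=\frac1{1-\omega(1)}.$$
The function $\omega$ is positive, convex and decreasing, and $1+\beta/2\le U\le1/(1-\beta)$.

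Let $\tau_1<\dots<\tau_n$ be the thresholds that are at most $1$, and put $y_j=U-\tau_j\ge\beta/2$. For $y\in[y_n,U]$, let $\lambda(y)$ be the largest point of $\bigcup_j[y_j,e^\beta y_j]$ that is at most $y$.

Let $\phi$ start at $\phi(0)=U$ and decrease at speed $\lambda(\phi)$ until it reaches $y_n$, after which it stays constant. That is, $\phi$ reaches $y$ at time $\int_y^Udz/\lambda(z)$. Let $p_j$ be the time at which it reaches $y_j$, and note that $p_n\le\tau_n/y_n\le2/\beta$. If $n=0$, take $\phi\equiv U$. Since $\lambda$ is nondecreasing, $\phi$ is positive, convex and nonincreasing.

For a set $O\subseteq[d]$ of size $k$ and a real number $k'\ge k$, define on $[0,1]^d$
$$F_O(x)=\min\{1,\ U-\omega(b)\phi(p)\},\qquad b=\frac{x(O)}k,\quad p=\frac{x([d]\setminus O)}{k'}.$$
The increments of $U-\omega(b)\phi(p)$ in either variable are nonnegative, and they are nonincreasing in both variables. Truncation at $1$ preserves this property. So $F_O$ is monotone DR-submodular, and its restriction to $\{0,1\}^d$ is a monotone submodular set function. Moreover, $F_O(0)=0$ and $F_O(\mathbf 1_O)=1$, so the optimum is exactly $1$ in both settings.

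**Lemma 8.** *Suppose $b\le\beta$. Then:*

*(i) the label of $x$ is $|\{j\le n:p_j\le p+b\}|$;*

*(ii) if $\|x\|_1\le k$, then $F_O(x)\le g(k/k')+5\beta$.*

*Proof.* Thresholds above $1$ are never reached. For $j\le n$, we have $F_O(x)\ge\tau_j$ if and only if $\phi(p)\le e^by_j$. On $[y_j,e^\beta y_j]\cap[y_n,U]$ we have $\lambda(z)=z$.

If $e^by_j\le U$, the descent from $e^by_j$ to $y_j$ therefore takes time exactly $b$. So $\phi(p)\le e^by_j$ is equivalent to $p\ge p_j-b$. If $e^by_j>U$, then $p_j=\ln(U/y_j)<b$, and both conditions hold. This proves (i).

For (ii), let $\alpha=U-\phi$. At almost every time before $p_n$, we have $\operatorname{next}(\alpha)\le1$ and
$$\alpha'=\lambda(\phi)\le e^\beta\big(U-\operatorname{next}(\alpha)\big)\le s(\alpha)+e^\beta U-1\le s(\alpha)+3\beta.$$
Afterward, or if $n=0$, we have $\alpha'=0$. Since $p\le k/k'\le1$, Lemma 1(ii) gives $\alpha(p)\le g(k/k')+3\beta$. Finally, $\omega(b)\ge1-\beta$, so $F_O(x)\le\alpha(p)+\beta U\le g(k/k')+5\beta$. ∎

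*Proof of Theorem 3.* Let $\beta=\epsilon/6$ and $k'=k=\lfloor\beta^2d/6\rfloor$. Choose $O$ uniformly among the sets of size $k$. Define the reference answer
$$\ell_0(x)=|\{j\le n:p_j\le\|x\|_1/k\}|,$$
which does not depend on $O$.

Fix a point $x$. If $\|x\|_1\ge3k/\beta$, then $p\ge2/\beta$, and both the true label and $\ell_0(x)$ equal $n$. Otherwise $\mathbb E[x(O)]\le3k^2/(\beta d)\le\beta k/2$. The Chernoff bound, which also holds for sampling without replacement [13], gives $\Pr[b>\beta]\le e^{-\beta k/6}$. When $b\le\beta$, Lemma 8(i) shows that the label is $\ell_0(x)$.

Fix the random bits of an algorithm with $Q$ queries, and run it on the reference answers. Its queries and its feasible output are then independent of $O$. Except with probability $(Q+1)e^{-\beta k/6}$, the true run is identical and the output has $b\le\beta$. By Lemma 8(ii), the expected value is at most
$$g(1)+5\beta+(Q+1)e^{-\beta k/6}.$$
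The same bound holds after averaging over the random bits. It exceeds $g(1)+\epsilon$ only if $Q+1>\beta e^{\beta k/6}$, which is $e^{\Omega(\epsilon^3d)}$ for large $d$. The argument applies unchanged when queries and output are sets. ∎

*Proof of Theorem 4.* Here $n=1$, $\tau_1=1/2$, and $g(t)=t/2$ on $[0,1]$. Let $\beta=\epsilon$ and $k=\lceil\epsilon^{-2}\rceil$. Since $1/2\le\lambda\le1$ on $[y_1,U]$, we have $p_1\in[1/2,1]$. We can therefore choose
$$k'\in[(1+20\epsilon)k,\,(1+40\epsilon)k]$$
such that $n_0=k'p_1$ is an integer. Note that $n_0\le2k$.

Use the reference answer $\ell_0(S)=1$ if $|S|\ge n_0$, and $\ell_0(S)=0$ otherwise. If $|S|\ge3k$, then $|S\setminus O|\ge n_0$, so this answer is correct for every $O$.

Next suppose $|S\cap O|<1/(40\epsilon)$. Then $b\le\beta$. By Lemma 8(i), the label is $1$ exactly when
$$|S|+(k'/k-1)|S\cap O|\ge n_0.$$
The second term lies in $[0,1)$, and $|S|$ and $n_0$ are integers. So the reference answer is again correct. If in addition $|S|\le k$, then Lemma 8(ii) bounds the value of $S$ by
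$$\frac1{2(1+20\epsilon)}+5\epsilon\le\frac12-3\epsilon.$$

Let $r=\lceil1/(40\epsilon)\rceil$. For a fixed $S$ with $|S|<3k$ and a uniformly random $O$,
$$\Pr\big[|S\cap O|\ge r\big]\le\binom{3k}{r}\Big(\frac kd\Big)^r\le\Big(\frac{3k^2}d\Big)^r.$$
As in the previous proof, an algorithm with $Q$ queries has expected value at most $1/2-3\epsilon+(Q+1)(3k^2/d)^r$. Reaching $1/2-\epsilon$ thus requires $Q+1\ge2\epsilon\,(d/(3k^2))^r$. Since $k$ depends only on $\epsilon$, this is $\Omega_\epsilon(d^{1/(40\epsilon)})$. ∎
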